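# TETHER: Using Noisy Group Labels Without Losing to ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

When group labels are scarce, a common remedy is to predict them and run group distributionally robust optimization (GDRO) on the predictions. We ask when this is guaranteed to be no worse than empirical risk minimization (ERM) on the worst group, in the favorable case where prediction errors are random given the true group. We determine the exact factor by which GDRO can amplify ERM's robustness gap, as a closed-form function of the confusion matrix. With three or more groups, the factor equals one only on a one-parameter family of matrices. This disproves a guarantee stated for the BARACK algorithm. A more accurate group classifier can also give a worse final model. On the positive side, for convex tasks with unique, positive optimal group weights, we find the sharp error rate below which noise causes no asymptotic loss. Finally, we compute the largest improvement over a baseline that noisy group risks can certify without knowledge of the confusion matrix, and we give an objective, TETHER, that attains it.

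## 1 Introduction

A model with low average loss may still fail on a rare group. GDRO (Sagawa et al., 2020) addresses this by minimizing the largest per-group loss, but it needs a group label for every training point. Two-stage methods such as BARACK (Sohoni et al., 2022) and SSA (Nam et al., 2022) reduce this cost. Stage 1 fits a group classifier using a few annotations, and Stage 2 runs GDRO on the resulting pseudolabels.

If Stage 1 has error rate $r$ on each group and the rarest group has mass $q$, Sohoni et al. bound the excess worst-group risk by $O(r/q)$ plus sampling error. In their experiments $r$ is much larger than $q$, so this bound does not explain the observed gains. They therefore give a second guarantee, their Corollary 3: if the Stage 1 errors are random given the true group, then BARACK is no worse than ERM, up to sampling error. The intuition is that random errors dilute the group information and move GDRO back toward ERM.

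Dilution, however, affects different groups unequally. This raises the question: **which group classifiers are safe to train on, and what can be done with the others?**

**Contributions.**

- We find the exact worst-case performance of pseudolabel GDRO relative to ERM for every invertible confusion matrix (Theorem 1). With at least three groups, GDRO is safe exactly when the noise redraws labels from the population proportions at a common rate. An imperfect classifier that never confuses groups from different classes, as in BARACK, is never safe.
- For a broad family of group classifiers, we determine which other classifiers are always at least as good downstream (Theorem 2). For the class-conditional ones, the only improvement is a perfect classifier.
- We give a sharp threshold below which the $r/q$ term vanishes altogether (Theorem 3).
- We compute the improvement that can be certified when the confusion matrix is unknown (Theorem 4). We propose TETHER, a replacement for Stage 2 that achieves this improvement and, given a bound on $r$, also keeps the $O(r/q)$ guarantee (Theorem 5).

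## 2 Background

### 2.1 Problem Setup

An example has features $x$, a class $y$, a group $z\in[k]$ and a pseudolabel $\hat z\in[k]$, where $k\ge2$. Write
$$\pi_g=P(z=g)>0,\quad q=\min_g\pi_g,\quad C_{gh}=P(\hat z=h\mid z=g),\quad p_h=P(\hat z=h).$$
We assume that the confusion matrix $C$ is invertible. Then $p>0$, and
$$B_{hg}=P(z=g\mid\hat z=h)=\pi_gC_{gh}/p_h$$
defines an invertible row-stochastic matrix. We say that $C$ has *error rate at most $r$* if $C_{gg}\ge1-r$ for all $g$.

A *task* consists of the group distributions, a model class $\mathcal F$ and a loss $\ell$ with values in $[0,1]$. Let $u(f)\in\mathbb R^k$ and $\tilde u(f)\in\mathbb R^k$ list the risks of $f$ conditional on $z$ and on $\hat z$, respectively. We assume that $u(\mathcal F)$ is compact, and put
$$L(f)=\max_g u_g(f),\qquad \tilde L(f)=\max_h\tilde u_h(f),\qquad L_{avg}(f)=\pi\cdot u(f).$$
The minima of $L$ and $L_{avg}$ are $L^*$ and $L^*_{avg}$. We write $f_{erm}$ for any minimizer of $L_{avg}$ and $f_C$ for any minimizer of $\tilde L$. These are the population versions of ERM and of pseudolabel GDRO.

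Throughout, errors are **random**: $\mathbb E[\ell(f(x),y)\mid z,\hat z]=\mathbb E[\ell(f(x),y)\mid z]$ for all $f\in\mathcal F$. Hence
$$\tilde u(f)=Bu(f).$$
This follows from the conditional independence assumed in Corollary 3 of Sohoni et al., and all our counterexamples satisfy that stronger assumption.

A task is *convex* if, for all $f,f'\in\mathcal F$ and $s\in[0,1]$, some $f''\in\mathcal F$ has $u(f'')\le(1-s)u(f)+su(f')$. Convex losses on convex parameter sets qualify, as do classes closed under randomization.

### 2.2 Related Work

**Doing no harm with noisy groups.** Besides Sohoni et al. (2022), the closest work is Awasthi et al. (2020). For a binary attribute, they identify conditions under which equalized-odds postprocessing with noisy labels does not increase bias. Lamy et al. (2019) show that noise in a binary attribute rescales the disparity between the two groups. Stromberg et al. (2024) prove that noisy group balancing is no worse than ERM in a symmetric mixture model with symmetric noise. Gourabathina et al. (2026) analyze GDRO when groups are omitted from the objective. We treat worst-group risk for any number of groups, any invertible confusion matrix and any task.

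**Correcting for noise.** Known noise rates can be inverted (Celis et al., 2021) or used to build robust constraints (Wang et al., 2020). Unknown rates can be identified under irreducibility conditions (Katz-Samuels et al., 2019), which we do not assume. TETHER draws on two existing ideas: negative group weights, as in risk extrapolation (Krueger et al., 2021), and worst-case comparison with a baseline, as in safe policy improvement (Ghavamzadeh et al., 2016; Kallus and Zhou, 2018).

**Comparing worst-case objectives.** Crès et al. (2011) and Hill (2012) show that a maxmin preference respecting the unanimous rankings of other maxmin preferences must use mixtures of their sets of priors. The qualitative, nonconvex part of Corollary 1(a) is an instance of that principle. Our exact factors and our results for convex tasks need separate arguments; indeed, the convex and nonconvex answers differ when $k=2$. Theorem 2 contrasts with Blackwell (1953), where better information always helps a decision maker who accounts for its noise.

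## 3 Method

Let $\mathcal S$ be a known partition of $[k]$ into *blocks* that Stage 1 never confuses with one another, so that $C$ is block diagonal. When groups refine classes and Stage 1 sees the class label, each class is a block. The single block $[k]$ is always allowed. For $\nu\ge0$, define
$$\Phi_\nu(w)=\max_{S\in\mathcal S}\Big[(1+\nu)\max_{h\in S}w_h-\nu\min_{h\in S}w_h\Big].$$
Let $\hat u(f)$ be the vector of empirical pseudo-group risks.

> **Algorithm 1: TETHER**
>
> **Input:** pseudolabeled data, a baseline $f_0\in\mathcal F$ (such as the trained ERM model), and $\nu\ge0$.
>
> 1. Compute the baseline's slacks $\hat d_h=\max_j\hat u_j(f_0)-\hat u_h(f_0)$.
> 2. For $t\in[0,1]^{\mathcal S}$ and $h\in S$, set $\hat w_h(f,t)=\hat u_h(f)+t_S\hat d_h$.
> 3. Find $(\hat f,\hat t)$ minimizing $\Phi_\nu(\hat w(f,t))$.
>
> **Output:** $\hat f$.

**The spread penalty.** Noise compresses differences between groups, so a small observed difference may hide a large true one. The parameter $\nu$ charges for this possibility. With $\nu=0$, the method is GDRO.

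**The tether.** Differences that the baseline already had should not count against the new model. The offsets $t_S\hat d_h$ cancel them. A model pays no penalty if, within each block, it shrinks all of the baseline's disparities by a common factor $t_S$.

## 4 Analysis

We first study pseudolabel GDRO and then TETHER. All proofs are in Appendix A.

**Proposition 1.** *Corollary 3 of Sohoni et al. (2022) is false. There are a constant $c>0$ and a three-group problem satisfying its assumptions such that the following holds. For every large enough number $m$ of group labels, and all sufficiently large sample sizes $n$, BARACK-Base has worst-group risk at least $L(f_{erm})+c/m$ with probability at least $0.08$.*

That corollary would bound the difference by $\tilde O(n^{-1/2})$. To state the correct comparison, define
$$\alpha_h=1-\min_g\frac{C_{gh}}{p_h},\qquad \sigma_j=1-\min_g\frac{(C^{-1})_{jg}}{\pi_g},$$
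$$\kappa=\max_{h,j}\alpha_h\sigma_j,\qquad \kappa_{cvx}=\max_{h\ne j}\alpha_h\sigma_j.$$

**Theorem 1 (Exact amplification).** *On every task,*
$$L(f_C)-L^*_{avg}\ \le\ \kappa\,\big(L(f_{erm})-L^*_{avg}\big).$$
*On convex tasks, $\kappa$ can be replaced by $\kappa_{cvx}$. For every $\pi$ and $C$, both constants are the smallest possible. Tasks with two models approach $\kappa$, and one-parameter logistic regression tasks approach $\kappa_{cvx}$, with unique minimizers in both cases.*

Thus GDRO never loses to ERM exactly when the relevant constant is one. Call $C$ a *resampling matrix* if, after renaming the pseudo-groups,
$$C=aI+(1-a)\mathbf 1\pi^\top\qquad\text{for some }a\in(0,1].$$
Such a classifier keeps the true label with probability $a$ and otherwise draws a fresh label from $\pi$.

**Corollary 1.**

*(a) We have $\kappa\ge\kappa_{cvx}\ge1$. Moreover, $\kappa=1$ if and only if $C$ is a resampling matrix, and $\kappa_{cvx}=1$ if and only if $k=2$ or $C$ is a resampling matrix.*

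*(b) If $C$ has error rate at most $r<1/2$, then*
$$\kappa_{cvx}\le\kappa\le1+\frac{r}{(1-2r)q}.$$
*Both are equalities if $k\ge3$ and a rarest group lies in a block of two groups whose labels are swapped with probability $r$.*

Part (a) locates the gap in the earlier argument. That proof replaces $\mathbb E[\ell\mid\hat z=g,z\ne g]$ by $\mathbb E[\ell\mid z\ne g]$, and then uses the same mixing weight for all $g$. Both steps are valid for resampling matrices, and the conclusion fails for every other invertible matrix. A resampling matrix with $a<1$ has no zero entries, so no imperfect classifier with two or more blocks is safe.

One might hope that improving Stage 1 at least never hurts. Say that $C$ *dominates* $C'$ if $L(f_C)\le L(f_{C'})$ on every convex task where both minimizers are unique. Let $B'$ be the analogue of $B$ for $C'$.

**Theorem 2 (Comparing group classifiers).** *Let $k\ge3$. Suppose that $C'$ is block diagonal with one or more blocks, each of size at least two and entrywise positive. Then $C$ dominates $C'$ if and only if, after renaming the pseudo-groups of each, one of the following holds:*

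1. *$C=I$;*
2. *$C=C'$;*
3. *$B=aI+(1-a)\mathbf 1\rho^\top$ and $B'=a'I+(1-a')\mathbf 1\rho^\top$, for a probability vector $\rho$ and $0<a'<a<1$.*

*The third case is impossible if $C'$ has at least two blocks.*

For a class-conditional classifier of this kind with error rate below $1/2$, even halving every error probability makes the final model worse on some convex task.

These results concern the worst task. On other tasks, noise costs nothing. Call a probability vector $\lambda$ *least favorable* if $\lambda\cdot u(f)\ge L^*$ for all $f$. On a convex task, these are the optimal group weights of GDRO with true labels.

**Theorem 3 (When noise is free).** *Suppose that a least favorable $\lambda$ has positive entries. Put*
$$\omega_g=\frac{\lambda_g}{\pi_g},\qquad \varphi=C^{-1}\omega,\qquad r^*=\frac{\min\omega}{\min\omega+\max\omega}.$$

*(a) If $\varphi>0$, then $\min\tilde L=L^*$, and every $f$ satisfies*
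$$L(f)-L^*\le A\,\big(\tilde L(f)-L^*\big),\qquad A=1+\max_j\frac{\sigma_j-1}{\varphi_j}.$$
*In particular, $L(f_C)=L^*$. This applies to every $C$ with error rate at most $r<r^*$.*

*(b) Suppose that the task is convex and $\lambda$ is its only least favorable vector. If $\varphi$ has a negative entry, then $L(f_C)>L^*$. For every $r\in(r^*,1/2)$, some $C$ with error rate at most $r$ has this property.*

We now ask what can be guaranteed on an arbitrary task when $C$ is unknown. Let $w(f,t)$ be the vector in Algorithm 1 with $\tilde u$ in place of $\hat u$. Define the *certified gain*
$$\gamma(f)=\tilde L(f_0)-\min\Big\{\max_hw_h(f,t):\ t\in[0,1]^{\mathcal S},\ w(f,t)\text{ is constant on each block}\Big\},$$
where $\min\emptyset=+\infty$, and let $\Gamma=\sup_f\gamma(f)$. Taking $f=f_0$ and $t=\mathbf 1$ shows that $\Gamma\ge0$.

**Theorem 4 (What noisy risks can certify).** *For every $f$,*
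$$\gamma(f)=\inf_{D}\Big[\max D^{-1}\tilde u(f_0)-\max D^{-1}\tilde u(f)\Big],$$
*where $D$ ranges over the invertible row-stochastic matrices that are block diagonal for $\mathcal S$.*

The bracket is the true improvement of $f$ over $f_0$ if $B=D$. So the only changes that are safe for every confusion matrix shrink disparities proportionally within blocks.

On particular tasks, further information such as the range of the loss can exclude some matrices $D$. In general it cannot. By Lemma 3, after a common rescaling and shift of the two risk vectors, any finitely many choices of $D$ are realized by problems with the same law of $(x,y,\hat z)$.

For the finite-sample guarantee, let $\nu(C)=\max_g\sum_h\max\{0,-(B^{-1})_{gh}\}$.

**Theorem 5 (Guarantee for TETHER).** *Suppose that $\nu\ge\nu(C)$ and $\sup_f\|\hat u(f)-Bu(f)\|_\infty\le\epsilon$. Put $\epsilon'=6(1+2\nu)\epsilon$. Then*
$$L(\hat f)\le\min\big\{L(f_0)-\Gamma,\ \ L^*+2\nu\big\}+\epsilon'.$$
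*Under the hypotheses of Theorem 3(a), we also have $L(\hat f)\le L^*+A\epsilon'$. If $C$ has error rate at most $r<1/2$, then $\nu=r/((1-2r)q)$ is a valid choice.*

Consider a loss class of finite pseudo-dimension and $n$ points independent of Stage 1. Standard uniform convergence gives $\epsilon=\tilde O(1/\sqrt{n\min_hp_h})$ with high probability. TETHER then has both kinds of guarantee sought by Sohoni et al., with the trained ERM model as the baseline.

If no bound on $r$ is known, the choice $\nu=\log n$ gives $L(\hat f)\le L(f_0)-\Gamma+\tilde O(n^{-1/2})$ for every fixed $C$ and large $n$. This holds even if Stage 1 is less accurate than chance. Departures from random errors can be absorbed into $\epsilon$, with $\Gamma$ computed from $Bu$.

The certified gain is strictly positive under mild conditions.

**Proposition 2.** *Suppose that $u$ is continuously differentiable in the model parameters near $f_0$, and that $f_0$ is an interior stationary point of $L_{avg}$. Suppose also that the Jacobian of $u$ at $f_0$ has rank $k-1$, the largest rank possible there. If the group risks of $f_0$ are not all equal, then $\Gamma>0$ for every invertible $C$.*

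## 5 Examples

**A large loss relative to ERM.** Take three groups with masses $q,q,1-2q$. Groups 1 and 2 have opposite classes, and the model gives both the same predicted probability $\theta$. Group 3 is classified perfectly. Under squared loss,
$$u(\theta)=\big((1-\theta)^2,\ \theta^2,\ 0\big).$$
ERM returns $\theta=1/2$, which is worst-group optimal with risk $1/4$.

Suppose the only mistake of Stage 1 is to send a fraction $r$ of group 3 to pseudo-group 1. That pseudo-group has precision $\beta=q/(q+r(1-2q))$. GDRO minimizes $\max\{\beta(1-\theta)^2,\theta^2\}$, so
$$L(f_C)=(1+\sqrt\beta)^{-2}.\tag{1}$$
With $q=0.01$ and $r=0.1$, the worst-group risk rises from $0.25$ to about $0.59$. By Theorem 5, TETHER returns $\theta=1/2$ in the population limit.

**Benchmark proportions.** The rarest Waterbirds group contains 56 of 4795 training points, and Sohoni et al. report a worst-group Stage 1 error of $8.5\%$. If errors were symmetric within-class swaps at this rate, Corollary 1 would give $\kappa_{cvx}\approx9.8$. This is a worst case over tasks with those proportions, and does not predict performance on the benchmark.

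**No loss at all.** In the ERM lower bound of Sohoni et al. (their Lemma 2), the features are constant, the groups are the classes, and the loss is cross-entropy. The least favorable vector is uniform, so $r^*=q/(q+\max\pi)$. Below this error rate, pseudolabel GDRO is exactly optimal, although $r/q$ can be of constant order.

## 6 Conclusion

Random errors in group labels do not make GDRO safe. We determined how much it can lose to ERM, when a different group classifier is guaranteed to help, and when noise is harmless. TETHER restores the comparison with ERM and attains the largest gain that the noisy group risks certify for all confusion matrices. Our positive results rely on approximately random errors. The TETHER objective is also generally nonconvex in the model parameters, and we have not evaluated it experimentally.

## References

- P. Awasthi, M. Kleindessner, and J. Morgenstern. Equalized odds postprocessing under imperfect group information. *AISTATS*, 2020.
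- D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.
- L. E. Celis, L. Huang, V. Keswani, and N. K. Vishnoi. Fair classification with noisy protected attributes: A framework with provable guarantees. *ICML*, 2021.
- H. Crès, I. Gilboa, and N. Vieille. Aggregation of multiple prior opinions. *Journal of Economic Theory*, 2011.
- M. Ghavamzadeh, M. Petrik, and Y. Chow. Safe policy improvement by minimizing robust baseline regret. *NeurIPS*, 2016.
- A. Gourabathina, H. Jeong, T. Bergamaschi, M. Ghassemi, and C. Stultz. Rank-constrained adaptation for reliable real-world performance. arXiv:2602.06924, 2026.
- B. Hill. Unanimity and the aggregation of multiple prior opinions. Working paper, HEC Paris, 2012.
- N. Kallus and A. Zhou. Confounding-robust policy improvement. *NeurIPS*, 2018.
- J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *JMLR*, 2019.
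- D. Krueger et al. Out-of-distribution generalization via risk extrapolation (REx). *ICML*, 2021.
- A. Lamy, Z. Zhong, A. K. Menon, and N. Verma. Noise-tolerant fair classification. *NeurIPS*, 2019.
- J. Nam, J. Kim, J. Lee, and J. Shin. Spread spurious attribute: Improving worst-group accuracy with spurious attribute estimation. *ICLR*, 2022.
- S. Sagawa, P. W. Koh, T. B. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020.
- N. Sohoni, M. Sanjabi, N. Ballas, A. Grover, S. Nie, H. Firooz, and C. Ré. BARACK: Partially supervised group robustness with guarantees. arXiv:2201.00072, 2022.
- N. Stromberg, R. Ayyagari, M. Welfert, S. Koyejo, R. Nock, and L. Sankar. Robustness to subpopulation shift with domain label noise via regularized annotation of domains. arXiv:2402.11039, 2024.
- S. Wang, W. Guo, H. Narasimhan, A. Cotter, M. Gupta, and M. I. Jordan. Robust optimization for fairness with noisy protected groups. *NeurIPS*, 2020.

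## A Theoretical Proofs

### A.1 Notation

We write $e_g$ for a coordinate vector, $\max v$ for the largest entry of $v$, and $B_h$ for row $h$ of $B$. "Stochastic" means row-stochastic. Let $W=B^{-1}$, so that $W_{gj}=p_j(C^{-1})_{jg}/\pi_g$. Then
$$W\mathbf 1=\mathbf 1,\quad \pi^\top W=p^\top,\quad \alpha_h=1-\min_g\frac{B_{hg}}{\pi_g},\quad \sigma_j=1-\min_g\frac{W_{gj}}{p_j}.$$
In particular, $\pi$ and $B$ determine $p$ and $C$. Also $p\cdot\tilde u(f)=L_{avg}(f)$ and $\tilde L(f)\le L(f)$.

### A.2 Helper Results

**Lemma 1.** *For $h\ne j$ we have $\alpha_h\sigma_j\ge1$, with equality if $k=2$. In particular, $0<\alpha_h\le1\le\sigma_j$ for all $h,j$. For every $u\in\mathbb R^k$, with $\tilde u=Bu$,*
$$\tilde u_h-\pi\cdot u\le\alpha_h(\max u-\pi\cdot u),\tag{2}$$
$$\max u\le\max\tilde u+\sum_j(\sigma_j-1)\,p_j\,(\max\tilde u-\tilde u_j).\tag{3}$$

*Proof.* The vector $b=B_h-(1-\alpha_h)\pi$ is nonnegative, has a zero entry, and sums to $\alpha_h$. Thus $\alpha_h\in[0,1]$, and $b\cdot u\le\alpha_h\max u$ gives (2). For $h\ne j$,
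$$0=(BW)_{hj}=(1-\alpha_h)p_j+\sum_gb_gW_{gj}\ge(1-\alpha_h)p_j+\alpha_h(1-\sigma_j)p_j=p_j(1-\alpha_h\sigma_j).$$

If $k=2$, then $b=\alpha_he_g$ for some $g$, and the display shows $W_{gj}\le0$. The other entry of column $j$ is positive, because $(\pi^\top W)_j=p_j>0$. So $W_{gj}$ is the column minimum, and equality holds.

For (3), write $u_g=\max\tilde u-\sum_jW_{gj}(\max\tilde u-\tilde u_j)$ and use $-W_{gj}\le(\sigma_j-1)p_j$. ∎

**Lemma 2.** *If $C$ has error rate at most $r<1/2$, then every $\omega\in\mathbb R^k$ satisfies*
$$\min C^{-1}\omega\ge\frac{(1-r)\min\omega-r\max\omega}{1-2r}.$$
*Consequently $\nu(C)\le\max_j\sigma_j-1\le r/((1-2r)q)$.*

*Proof.* Let $\varphi=C^{-1}\omega$. The rows of $\omega=C\varphi$ at the smallest and largest entries of $\varphi$ give
$$\min\omega\le(1-r)\min\varphi+r\max\varphi,\qquad \max\omega\ge(1-r)\max\varphi+r\min\varphi.$$
Multiply the first inequality by $1-r$ and subtract $r$ times the second to obtain the claim. Taking $\omega=e_g$ bounds $\sigma_j$. Finally, $\sum_j\max\{0,-W_{gj}\}\le\sum_j(\sigma_j-1)p_j$ bounds $\nu(C)$. ∎

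The next lemma turns any two vectors into a learning problem.

**Lemma 3.** *Fix $\pi$, $C$ and $u,v\in\mathbb R^k$. Fix $\eta>0$ such that all entries of $\eta u$ and $\eta v$ lie in $[-1,1]$. For small $\delta>0$, there is a logistic regression task $\{f_s:s\in[0,1]\}$ with $\hat z$ independent of $(x,y)$ given $z$, and with the following properties.*

1. *The endpoints have risk vectors $c\mathbf 1+\frac{\eta\delta}4v$ and $c\mathbf 1+\frac{\eta\delta}4u$, where $c$ depends only on $\delta$.*
2. *Let $H$ be a maximum of finitely many weighted averages of coordinates. If $H((1-s)v+su)$ is uniquely minimized at an endpoint, then for small enough $\delta$ that endpoint uniquely minimizes $H(u(f_s))$.*
3. *The law of $y\in\{\pm1\}$ given $z$ can be prescribed. If $y$ is an independent fair sign, then the law of $(x,y,\hat z)$ depends only on $p,Bu,Bv,\eta$.*

*Proof.* Given $z=g$, draw $y$, $\hat z$ and a pair $(i,\xi)$ independently. The index $i$ is uniform on $\{1,2\}$. The sign $\xi\in\{\pm1\}$ has mean $-\eta v_g$ if $i=1$ and mean $-\eta u_g$ if $i=2$. Set $x=y\xi e_i\in\mathbb R^2$, and give $f_s$ the weight vector $\delta(1-s,s)$.

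The logistic loss at margin $a$ is $\phi(a)-a/2$, where $\phi(a)=\log(2\cosh(a/2))$ is even. Hence
$$u(f_s)=\psi(s)\mathbf 1+\tfrac{\eta\delta}4\big((1-s)v+su\big),\qquad \psi(s)=\tfrac12\big[\phi(\delta(1-s))+\phi(\delta s)\big].$$
Since $\psi(0)=\psi(1)$, property 1 holds.

A convex piecewise linear function on $[0,1]$ that is uniquely minimized at an endpoint has slopes of one sign, bounded away from zero. After scaling by $\eta\delta/4$, these slopes dominate $|\psi'|\le\delta^2/8$ for small $\delta$. This proves property 2.

If $y$ is a fair sign, the law of $(x,y)$ given $z=g$ is a fixed affine function of $(u_g,v_g)$. The law given $\hat z=h$ is the same function of $((Bu)_h,(Bv)_h)$, which proves property 3. ∎

Any $p>0$ and any invertible stochastic $B$ can occur in this lemma, by taking $\pi=B^\top p$. To make $\hat z$ a deterministic function of the input, append it as a feature that the models $f_s$ ignore.

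### A.3 Warm-up: Proof of Proposition 1

Let $x_1$ be uniform on $[0,3]$. Set $z=1$ on $[0,1]$, $z=3$ on $(1,2]$ and $z=2$ on $(2,3]$. Let $y=\mathbf 1\{z\ne2\}$ and $x_2=\mathbf 1\{z=3\}$.

A Stage 1 model predicts group 2 if $y=0$. Otherwise it predicts group 1 if $x_1\le\tau$ and group 3 if $x_1>\tau$. The groups are realizable, with $\tau=1$. Among the thresholds with zero training loss, Stage 1 returns the midpoint $\hat\tau$.

A Stage 2 model gives class 1 probability $1$ if $x_2=1$, and probability $\theta\in[0,1]$ otherwise. Its squared loss is a function of $z$, so the conditional independence assumption holds. The risks are those of the first example in Section 5, and $L(f_{erm})=1/4$.

Consider the event that the group-labeled sample meets both $[1-3/m,1]$ and $(1+6/m,2]$, but misses $(1,1+6/m]$. Its probability tends to $e^{-2}-e^{-3}>0.085$. On this event $\hat\tau\ge1+3/(2m)$, and pseudo-group 1 has precision $1/\hat\tau$.

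Now fix $m$ and let $n\to\infty$. The empirical precision converges to $1/\hat\tau$. By (1), the worst-group risk converges to $(1+\hat\tau^{-1/2})^{-2}$, which is at least $1/4+2c/m$ for an absolute constant $c>0$. ∎

### A.4 Proof of Theorem 1

**Upper bounds.** Put $u=u(f_C)$, $v=u(f_{erm})$, $\tilde u=Bu$ and $\tilde v=Bv$. Let $M=\max\tilde u$ and $G=\max v-L^*_{avg}$. By optimality of $f_C$, some $h$ has $\tilde v_h\ge M$. For any such $h$, (2) gives $M-L^*_{avg}\le\alpha_hG$. Also,
$$\sum_jp_j(M-\tilde u_j)=M-\pi\cdot u\le M-L^*_{avg}.$$
Thus (3) yields
$$\max u-L^*_{avg}\le(\max_j\sigma_j)(M-L^*_{avg})\le\kappa G.$$

On a convex task, we can choose $h$ with both $\tilde v_h\ge M$ and $\tilde u_h=M$. Otherwise, a small step from $u$ toward $v$ would decrease every maximal coordinate of $\tilde u$, contradicting optimality. The term $j=h$ in (3) then vanishes, and the same calculation gives the factor $\alpha_h\max_{j\ne h}\sigma_j\le\kappa_{cvx}$.

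**Lower bounds.** Fix $h$ and $j$, and let $g$ attain the minimum in the definition of $\alpha_h$. For $0<\epsilon<\alpha_h/2$, set
$$v=\mathbf 1-\frac{e_g}{\pi_g},\qquad u=(\alpha_h-2\epsilon)\,W\Big(\mathbf 1-\frac{e_j}{p_j}\Big)+\epsilon\mathbf 1.$$
Then
$$\pi\cdot v=0,\qquad \max v=1,\qquad (Bv)_h=\alpha_h,$$
$$\pi\cdot u=\epsilon,\qquad \max u=(\alpha_h-2\epsilon)\sigma_j+\epsilon,\qquad \max Bu=\alpha_h-\epsilon.$$
So ERM strictly prefers $v$, and GDRO strictly prefers $u$. The ratio of the two gaps in the theorem tends to $\alpha_h\sigma_j$ as $\epsilon\to0$. This ratio is unchanged by a common shift and rescaling, so the two endpoint models of Lemma 3 realize it.

If $h\ne j$, then $(Bu)_h=\max Bu<(Bv)_h$. Hence $u$ uniquely minimizes the GDRO objective on the whole segment $[u,v]$, while $v$ uniquely minimizes the average. Lemma 3 then gives a convex task with the same ratio. ∎

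### A.5 Proof of Corollary 1

**(a)** Lemma 1 gives $\kappa\ge\kappa_{cvx}\ge1$, and $\kappa_{cvx}=1$ when $k=2$. If $k\ge3$ and $\kappa_{cvx}=1$, then $\alpha_h\sigma_j=1$ for all $h\ne j$. Comparing two indices through a third shows that all $\alpha_h$ are equal and all $\sigma_j$ are equal, so $\kappa=1$.

It remains to characterize $\kappa=1$. Suppose it holds, and put $a=\max_h\alpha_h=1/\max_j\sigma_j$. By the formulas in A.1, both
$$N=\frac{B-(1-a)\mathbf 1\pi^\top}{a}\qquad\text{and}\qquad N'=aW+(1-a)\mathbf 1p^\top$$
are stochastic. Using $\pi^\top W=p^\top$, we get $NN'=I$. A stochastic matrix with a stochastic inverse is a permutation matrix. After renaming, therefore, $B=aI+(1-a)\mathbf 1\pi^\top$. Then $p=\pi$ and $C=B$.

Conversely, a resampling matrix has $p=\pi$ and $C^{-1}=(I-(1-a)\mathbf 1\pi^\top)/a$. So $\alpha_h=a$ and $\sigma_j=1/a$.

**(b)** The bound follows from $\alpha_h\le1$ and Lemma 2. In the stated case, every column of $C$ contains a zero, so every $\alpha_h$ equals one. If $g$ is the rarest group and $j$ is its partner, then $(C^{-1})_{jg}=-r/(1-2r)$. Hence $\sigma_j$ attains the bound. ∎

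### A.6 Proof of Theorem 2

Write $H(u)=\max Bu$, $H'(u)=\max B'u$ and $M(u)=\max u$.

**Sufficiency.** In each of the three cases,
$$H=(1-\tau)H'+\tau M\qquad\text{for some }\tau\in[0,1].\tag{4}$$
In the third case, $\tau=(a-a')/(1-a')$. If $u$ minimizes $H$ and $u'$ minimizes $H'$, then
$$\tau\big(M(u)-M(u')\big)=H(u)-H(u')-(1-\tau)\big(H'(u)-H'(u')\big)\le0.$$
This proves domination when $\tau>0$. When $\tau=0$, the unique minimizers coincide.

For **necessity**, assume that $C$ dominates $C'$.

*Step 1: a local identity.* Call $u$ generic if each of the maxima defining $H,H',M$ is attained at only one index. Generic points are dense. At such a point, let $b,b',e_g$ be the three gradients. We claim that $b$ lies on the segment $[b',e_g]$.

If it does not, strict separation gives $\zeta$ and $c$ with $b\cdot\zeta>c>\max\{b'\cdot\zeta,\zeta_g\}$. All three gradients sum to one, so replacing $\zeta$ by $\zeta-c\mathbf 1$ makes $c=0$. On a short segment from $u$ in direction $\zeta$, the function $H$ strictly increases, while $H'$ and $M$ strictly decrease. Lemma 3 turns this segment into a convex task with unique minimizers and $L(f_C)>L(f_{C'})$, a contradiction.

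*Step 2: the identity is global.* There are finitely many triples of gradients. By Step 1, the ratio $(H-H')/(M-H')$ takes values in a finite subset of $[0,1]$ at the generic points of the open set $U=\{M>H'\}$. The ratio is continuous on $U$, so it is locally constant there.

Let $N_g$ be the open convex cone on which coordinate $g$ is the unique maximum. Each row of $B'$ has at least two positive entries, so $N_g\subseteq U$. The ratio therefore has a constant value $\tau_g$ on $N_g$.

If $\{g,g'\}$ is not a block, then no row of $B'$ is supported in it. The point $e_g+e_{g'}$ then belongs to $U$ and to the closures of both $N_g$ and $N_{g'}$, so $\tau_g=\tau_{g'}$. If $\{g,g'\}$ is a block, compare both groups with a third one. Thus all $\tau_g$ agree, and (4) holds everywhere by continuity.

*Step 3: the form of the matrices.* Since $B$ is invertible, row $B_h$ is the gradient of $H$ on the nonempty open convex cone $K_h=B^{-1}N_h$, and these cones have dense union. So $H$ determines the rows of $B$. Likewise, $H'$ determines the rows of $B'$. Hence $\tau=1$ gives case 1, and $\tau=0$ gives case 2.

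Suppose that $0<\tau<1$. On $K_h$, a positive combination of the convex functions $H'$ and $M$ is linear, so both are linear there. In particular, $K_h\subseteq N_g$ for some $g$. There are $k$ cones of each kind, and $\bigcup_hK_h$ is dense. So $h\mapsto g$ is a bijection, and $K_h$ is dense in $N_g$. Thus $H'$ is linear on each $\overline{N_g}$, and its gradients $b'_g$ there are the rows of $B'$.

The set $\overline{N_g}\cap\overline{N_{g'}}$ spans the hyperplane $\{u_g=u_{g'}\}$. Therefore $b'_g-b'_{g'}=c_{gg'}(e_g-e_{g'})$ for some scalar $c_{gg'}$. Summing this identity around any three indices shows that their three scalars agree. So all the scalars have a common value $a'$, and $b'_g=a'e_g+b_0$ for a fixed vector $b_0$.

The off-diagonal entries show that $b_0\ge0$. Evaluating $H'$ at $e_g$ shows that $a'\ge0$. Invertibility excludes $a'=0$, and $a'<1$ because $B'$ is not a permutation matrix. Write $b_0=(1-a')\rho$. Then (4) gives case 3, with $a=\tau+(1-\tau)a'$.

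Finally, in case 3 every row of $B'$ is positive on the support of $\rho$. This is impossible with two or more blocks. ∎

### A.7 Proof of Theorem 3

Put $\mu_j=p_j\varphi_j$. Then $(B^\top\mu)_g=\pi_g(C\varphi)_g=\lambda_g$, and hence $\sum_j\mu_j=1$. Since $\lambda>0$, any model with $L(f)=L^*$ satisfies
$$u(f)=\tilde u(f)=L^*\mathbf 1.\tag{5}$$

**(a)** For every $f$,
$$0\le\sum_j\mu_j\big(\tilde L(f)-\tilde u_j(f)\big)=\tilde L(f)-\lambda\cdot u(f)\le\tilde L(f)-L^*.$$
Together with (5), this gives $\min\tilde L=L^*$. Since $(\sigma_j-1)p_j\le(A-1)\mu_j$, inequality (3) gives
$$L(f)\le\tilde L(f)+(A-1)\big(\tilde L(f)-L^*\big),$$
as required. If $r<r^*$, Lemma 2 shows that $\varphi>0$.

**(b)** Suppose that $L(f_C)=L^*$. By (5), $\min\tilde L=L^*$. The convex set $\tilde u(\mathcal F)+\mathbb R^k_{\ge0}$ is then disjoint from the open orthant $\{w:w<L^*\mathbf 1\}$. Separation gives a probability vector $\mu'$ with $\mu'\cdot Bu(f)\ge L^*$ for all $f$.

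So $B^\top\mu'$ is least favorable, and it must equal $\lambda$. Since $B$ is invertible, $\mu'=\mu$. This contradicts the negative entry of $\varphi$.

For $r\in(r^*,1/2)$, choose one group minimizing $\omega$ and one maximizing it. Swap their labels with probability $r$, and keep all other labels correct. Then $\varphi$ has the entry $((1-r)\min\omega-r\max\omega)/(1-2r)<0$. ∎

### A.8 Proof of Theorem 4

Write $\tilde u=\tilde u(f)$, $\tilde v=\tilde u(f_0)$ and $V=\max\tilde v$. For an admissible $D$, put $u=D^{-1}\tilde u$ and $v=D^{-1}\tilde v$. Note that $V\le\max v$.

Let $T$ be the diagonal matrix with entry $t_S$ on block $S$. It commutes with $D$, and its entries lie in $[0,1]$. Therefore
$$D^{-1}w(f,t)=u+T(V\mathbf 1-v)\ \ge\ u-(\max v-V)\mathbf 1.\tag{6}$$
If $w(f,t)$ is constant on blocks, then it is fixed by $D^{-1}$. In that case (6) gives $\max v-\max u\ge V-\max w(f,t)$. So the infimum is at least $\gamma(f)$.

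For the reverse inequality, we construct $D^{-1}$ block by block. The *dilation about $j$* with factor $R\ge1$ is the map $w\mapsto w_j\mathbf 1+R(w-w_j\mathbf 1)$. Its inverse is stochastic, and it preserves relations of the form $\tilde u=t\tilde v+c\mathbf 1$.

*Case 1: $\gamma(f)$ is finite.* Each block has some $t_S\in[0,1]$ for which $\tilde u+t_S(V\mathbf 1-\tilde v)$ equals a constant $c_S$ on $S$.

- If $\tilde v$ is constant on $S$, then so is $\tilde u$. Take $t_S=0$ and use the identity on this block.
- Otherwise, dilate about a minimizer of $\tilde v$ on $S$ until $\max_Sv=V$.

In both cases $\max_Su=c_S$. Overall $\max v=V$, so $\max v-\max u=V-\max_Sc_S\le\gamma(f)$.

*Case 2: some block $S$ has no such $t_S$.* Use the identity on the other blocks. We show that $\max v-\max u$ is unbounded below.

Suppose first that $\tilde u=t\tilde v+c\mathbf 1$ on $S$. Then $\tilde v$ is nonconstant on $S$ and $t\notin[0,1]$.

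- If $t<0$, dilate about a maximizer of $\tilde v$ on $S$. As $R\to\infty$, $\max v$ stays fixed and $\max u\to\infty$.
- If $t>1$, dilate about a minimizer. Then $\max_Sv\to\infty$ and $\max_Su=t\max_Sv+c$.

Otherwise, $\tilde u\notin\operatorname{span}(\tilde v,\mathbf 1)$ on $S$. Decompose vectors on $S$ as $w=\bar w\mathbf 1+w^\circ$, with $w^\circ\perp\mathbf 1$. Some linear map $E$ of $\mathbf 1^\perp$ into itself satisfies $E\tilde v^\circ=0\ne E\tilde u^\circ$. After a small perturbation, $E$ is invertible and
$$\max E\tilde u^\circ>\max E\tilde v^\circ\ge0.$$
Set $D^{-1}w=\bar w\mathbf 1+REw^\circ$ on $S$. Its inverse is $w\mapsto\bar w\mathbf 1+R^{-1}E^{-1}w^\circ$, which fixes $\mathbf 1$ and has positive entries for large $R$. So $D$ is admissible, and $\max v-\max u\to-\infty$ as $R\to\infty$. ∎

### A.9 Proof of Theorem 5

Let $J(f,t)=\Phi_\nu(w(f,t))$. We have $\|\hat w(f,t)-w(f,t)\|_\infty\le3\epsilon$, and $\Phi_\nu$ is $(1+2\nu)$-Lipschitz in this norm. Hence
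$$J(\hat f,\hat t)\le\inf J+\epsilon'.\tag{7}$$

Each row of $W$ is supported on one block, sums to one, and has negative mass at most $\nu$. Thus $\max Ww\le\Phi_\nu(w)$ for every $w$. Applying (6) with $D=B$, and then (7), gives
$$L(\hat f)\le\inf J+L(f_0)-\tilde L(f_0)+\epsilon'.\tag{8}$$

On vectors that are constant on blocks, $\Phi_\nu$ equals the maximum. So $\inf J\le\tilde L(f_0)-\Gamma$, and (8) gives $L(\hat f)\le L(f_0)-\Gamma+\epsilon'$.

Next let $f^*$ minimize $L$. Since risks lie in $[0,1]$,
$$J(f^*,0)\le L^*+\nu,\qquad L(f_0)\le\Phi_\nu(\tilde u(f_0))\le\tilde L(f_0)+\nu.$$
So (8) also gives $L(\hat f)\le L^*+2\nu+\epsilon'$.

Under the hypotheses of Theorem 3(a), equation (5) gives $J(f^*,0)=L^*$. The slacks are nonnegative, so (7) implies
$$\tilde L(\hat f)\le J(\hat f,\hat t)\le L^*+\epsilon'.$$
Theorem 3(a) then yields $L(\hat f)\le L^*+A\epsilon'$. The last assertion of the theorem is Lemma 2. ∎

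### A.10 Proof of Proposition 2

Let $\theta_0$ be the parameters of $f_0$, and put $a_0=L_{avg}(f_0)$. Consider the map
$$F(\theta)=u(\theta)-L_{avg}(\theta)\mathbf 1\in\pi^\perp.$$
By stationarity, its derivative at $\theta_0$ equals the Jacobian of $u$. By the rank assumption, this derivative maps onto $\pi^\perp$.

The implicit function theorem gives a continuously differentiable curve $\theta_s$ through $\theta_0$ with $F(\theta_s)=(1-s)F(\theta_0)$. Stationarity also gives $L_{avg}(\theta_s)=a_0+o(s)$. Applying $B$, we obtain
$$\tilde u(\theta_s)=(1-s)\tilde u(f_0)+\big(sa_0+o(s)\big)\mathbf 1.$$
With $t_S=1-s$ on every block, the vector $w(\theta_s,t)$ is constant. Therefore
$$\gamma(\theta_s)\ge s\big(\tilde L(f_0)-a_0\big)-o(s).$$

Since $u(f_0)$ is nonconstant and $W\mathbf 1=\mathbf 1$, the vector $\tilde u(f_0)$ is nonconstant. Its average under the positive weights $p$ is $a_0$, so $\tilde L(f_0)>a_0$. Thus $\gamma(\theta_s)>0$ for small $s>0$. ∎
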